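# The Label Complexity of Efficient Learning From Overlapping Bags

Claude

*Autonomous unpublished manuscript*

**Abstract**

When positive examples are rare, many labels can be saved by asking only whether a bag of examples contains a positive one. For halfspaces in $d$ dimensions with positive rate $\alpha$, about $d\alpha/\epsilon$ such labels suffice for error $\epsilon$. We ask how much of this saving is available in polynomial time. The answer depends on the number $\Delta$ of bags that one example may enter. Assuming the hardness of Learning With Errors, every efficient learner that forms its bags without inspecting the examples needs
$$d^{1-o(1)}\left(\alpha/\epsilon+\epsilon^{-1/\Delta}\right)$$
labels, even if the bags overlap and are chosen adaptively. We give efficient learners that match this bound up to $d^{o(1)}$ when $\epsilon$ is a constant fraction of $\alpha$ and when $\epsilon$ is sufficiently small, and up to $d^{1/\Delta+o(1)}$ in between.

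## 1 Introduction

Suppose that a laboratory wants to predict which compounds inhibit an enzyme. Few compounds do, assays are expensive, and one assay can test a mixture. Or suppose that a clinic wants to predict a rare infection from patient records, and can test pooled blood samples. In both cases one pays per test, and the goal is a classifier for new individuals. In both cases a specimen can also be divided among only a few tests.

Sabato, Srebro and Tishby (2010) proposed to learn in such situations from disjoint random bags, each labeled by the OR of its instances. They showed that empirical risk minimization (ERM) then needs roughly an $\alpha$ fraction of the usual number of labels. They also pointed out that no efficient algorithm was known to achieve this for halfspaces, and they used a local search heuristic. The polynomial-time methods for Multi-Instance Learning with independent instances (Auer et al., 1998; Blum and Kalai, 1998) need much larger samples.

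A learner that creates its own bags can also let them overlap. It can then recover the individual labels by group testing (Dorfman, 1943; Li, 1962) and run a linear program. If each item may enter $\Delta$ tests, finding $k$ positives among $N$ items costs roughly $k(N/k)^{1/\Delta}$ tests (Gandikota et al., 2019). Lower bounds for group testing do not apply to learning, however, since a learner can use the features and need not recover any label. Indeed, ERM beats these bounds with no overlap at all.

We show that the group testing exponent returns once the learner must be efficient. For $\epsilon=\alpha/8$, ERM on disjoint bags needs $\tilde O(d)$ labels, while the best efficient learner needs $d^{1\pm o(1)}\alpha^{-1/\Delta}$. At this accuracy, recovering every label is essentially optimal. At higher accuracy it is not: once $\epsilon\le\alpha^2/d$, two uses of each example suffice to attain the statistical optimum efficiently.

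Computational gaps in sample complexity are known for specially constructed classes (Decatur et al., 2000; Blanc et al., 2025) and for agnostic learning of halfspaces over sparse vectors (Daniely et al., 2013). Closest to our problem is a statistical query lower bound for biased halfspaces with random label noise (Diakonikolas et al., 2023). These results concern independent labeled examples. Our labels are noiseless and come from an adaptive design, which makes the unknown individual labels dependent. Cutting the design into its roughly $m^\Delta$ disjoint pieces would remove the dependence, but could yield at best a bound of $(d/\epsilon)^{1/\Delta}$.

After defining the setting (Section 2), we prove the lower bound (Section 3). It rests on an inequality that holds for every adaptive design, and on a reduction that turns any efficient test into a low-degree polynomial in the labeling rule. The algorithms follow in Section 4.

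## 2 Problem Setting

Let $\mathcal X$ be the set of integer points of $[-2^d,2^d]^d$, and let $\mathcal H$ be the class of halfspaces $x\mapsto\mathbf 1[\langle w,x\rangle\ge0]$. A distribution $D$ and a target $c\in\mathcal H$ are unknown. The positive rate $\alpha=\mathbb P_D[c(X)=1]$ is known, and $8\epsilon\le\alpha\le1/2$. A *learner with $m$ labels and reuse $\Delta$* works as follows.

1. It requests a pool of independent examples from $D$, which it does not yet see.
2. It names $m$ bags of pool indices, and receives the OR of the labels in each. A bag may depend on earlier answers. No index may appear in more than $\Delta$ bags.
3. It sees the whole pool and outputs a hypothesis $h$, which may be any circuit.

The learner is *successful* if, for all $D$ and $c$ with positive rate $\alpha$, it achieves $\mathbb P_D[h(X)\ne c(X)]\le\epsilon$ with probability at least $2/3$. The procedure of Sabato et al. (2010) is the non-adaptive case with $\Delta=1$ and equal bag sizes. We treat $\Delta$ as a constant, and $\tilde O$ hides powers of $\log(d/\epsilon)$.

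**Assumption (LWE).** For every constant $C$ there are a polynomially bounded modulus $q(n)\ge n^C$ and a distribution of integer errors $|e|\le n^2$ with the following property. For uniform $s\in\{\pm1\}^n$, polynomial-size circuits have negligible advantage in distinguishing samples $(\mathbf a,\langle s,\mathbf a\rangle+e \bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^n$, from uniform samples.

This follows from the usual Learning With Errors assumption with polynomial moduli (Brakerski et al., 2013; Micciancio, 2018). That assumption in turn follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors (Regev, 2009).

## 3 Theoretical Analysis

### 3.1 The Label Complexity of Efficient Learners

Without a limit on computation, reuse is nearly irrelevant. The upper bound in the next proposition is essentially that of Sabato et al. (2010). The proof is in the appendix.

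**Proposition 1.** *Every successful learner uses $\Omega(d\alpha/\epsilon)$ labels, whatever its reuse and running time. ERM on disjoint bags is successful with $\tilde O(d\alpha/\epsilon)$ labels.*

Our main result is that efficient learners pay a second term.

**Theorem 1.** *Assume LWE, and fix $\gamma\in(0,1)$, $\kappa\ge1$ and $\Delta\ge1$. For all large enough $d$ and all $\epsilon\ge d^{-\kappa}$, every successful learner with reuse $\Delta$ and running time $d^\kappa$ uses*
$$m>d^{1-\gamma}\epsilon^{-1/\Delta}$$
*labels.*

We first bound what a design can reveal about random labels. We then construct halfspaces that can stand in for random labels, and finally combine the two.

### 3.2 How Much Overlapping Bags Reveal

We measure what is revealed by the overlap of two independent explanations of the same answers.

**Theorem 2.** *Fix a deterministic adaptive design with $m$ bags and reuse $\Delta$ on $N\ge4$ indices. Let the indices in a set $U$ be positive independently with probability $\eta\le1/2$, and let the other labels be fixed. Let $Y\subseteq U$ be the set of positives in $U$, let $T$ be the sequence of answers, and let $Y'$ be an independent draw from the law of $Y$ given $T$. Then*
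$$\mathbb E\,(1+1/Z)^{|Y\cap Y'|}\le2,\qquad\text{where } Z=C_\Delta\,(1+m\eta^{1/\Delta}+\eta^2N)\log^2N .$$

*Proof.* Constants $C$ depend only on $\Delta$.

*Short lists contain few positives.* We use an encoding argument in the spirit of Alweiss et al. (2021). Let $I\subseteq U$ be a function of $T$, let $p\in(0,1]$, and let $s\ge1$ be an integer. We claim that
$$\mathbb P\big[|I\cap Y|=s,\ |I|\le 8s/p\big]\le\Big[\tfrac{16e\eta}{p}\big(e(1+m/s)\big)^\Delta\Big]^s.\tag{1}$$
Encode such a $Y$ by three objects: the set $Y_0=Y\setminus I$, the rounds whose bags meet $I\cap Y$, and the positions of $I\cap Y$ within $I$. To decode, run the design, answering 1 in the recorded rounds and according to $Y_0$ and the fixed labels in the others. This reproduces $T$, hence $I$, hence $Y$.

At most $\Delta s$ rounds are recorded, which gives at most $\binom{m+\Delta s}{\Delta s}\le(e(1+m/s))^{\Delta s}$ choices. There are at most $(8e/p)^s$ choices of positions. The probability of $Y$ is at most $(2\eta)^s$ times that of $Y_0$. Summing over $Y_0$ proves Eq. (1).

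*Weighted lists.* For $w\in[0,1]^U$ that is a function of $T$, let $V(w)=2\sum_{i\in Y}w_i-\|w\|^2$. We claim that for every integer $\tau\ge1$,
$$\mathbb P\big[V(w)>C(\tau+m\eta^{1/\Delta}+\eta^2N)\log N\big]\le N2^{-\tau}.\tag{2}$$
For $p=1,\frac12,\frac14,\dots$ with $p\ge1/N$, let $I_p=\{i:p/2<w_i\le p\}$. The remaining indices contribute at most 2 to $V$. With $s=|I_p\cap Y|$, the class $I_p$ contributes at most $2ps-p^2|I_p|/4$. This is positive only if $|I_p|\le8s/p$.

Sum Eq. (1) over all $s>\tau$ for which its bracket is at most $1/2$. Except with probability $2^{-\tau}$, a class with a positive contribution therefore has either $s\le\tau$ or $p\le C\eta\max(1,m/s)^\Delta$. In the latter case, $s<m$ gives $ps\le Cm\eta^{1/\Delta}$, while $s\ge m$ gives $ps\le C\eta|Y|$. By the Chernoff bound, $|Y|\le6\eta N+\tau$ except with probability $2^{-\tau}$. Summing over the classes proves Eq. (2).

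*Moments of the overlap.* Let $q_S=\mathbb P[S\subseteq Y\mid T]$, and let
$$B_j=\mathbb E\binom{|Y\cap Y'|}{j}=\sum_{|S|=j}\mathbb E\,q_S^2 .$$
Set $w^S_i=q_{S\cup\{i\}}/q_S$, with $w_i^S=0$ if $i\in S$ or $q_S=0$. Then $\mathbb E[\mathbf 1_{S\subseteq Y}V(w^S)\mid T]=q_S\|w^S\|^2$, so
$$(j+1)B_{j+1}=\sum_{|S|=j}\mathbb E\big[q_S\mathbf 1_{S\subseteq Y}V(w^S)\big].$$
Apply Eq. (2) with $\tau=\lceil(j+2)\log_2N\rceil$, and use $V\le N$ on the exceptional event. For $C_\Delta$ large enough,
$$(j+1)B_{j+1}\le(j+1)(Z/4)B_j+1 .$$
By induction $B_j\le(Z/2)^j$. The expectation in the theorem equals $\sum_jB_jZ^{-j}\le2$. □

### 3.3 Halfspaces That Pass for Noise

A *block* has integer parameters $n,r,W,M$, where $r$ is a constant and $2n^2W$ divides $M$. Its points are pairs $x=(v,u)$, drawn uniformly from $\{-R,\dots,R\}^n\times\{0,\dots,M-1\}$, where $R=M/n$. For a *key* $s\in\{\pm1\}^n$, let
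$$z_s(x)=\langle s,v\rangle+u\in[-M,2M).$$
Cut $\mathbb Z_M$ into $W$ consecutive cells of equal length. For a set $A$ of $r$ cells, let $c_{s,A}(x)=1$ if $z_s(x)\bmod M$ lies in a cell of $A$. Every such concept has mean $a=r/W$.

The positive values of $z_s$ form a set $\tilde A$ of $3r$ disjoint integer intervals $[l,l']$. Thus $c_{s,A}(x)=1$ exactly when
$$-\prod_{[l,l']}(2z_s(x)-2l+1)(2z_s(x)-2l'-1)\ge0 .$$
This is a halfspace in the at most $(n+2)^{6r}$ monomials of degree at most $6r$. Hidden slabs and this lifting are familiar from hardness results for noisy halfspaces (Diakonikolas et al., 2022; Tiegel, 2023), which build on Bruna et al. (2021).

A function $\lambda$ on a block defines a labeling rule: each drawn point $x$ is positive independently with probability $\lambda(x)$. We call a constant rule *noise*. The first lemma says that adding a few well-placed false positives makes a concept look like noise.

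**Lemma 1.** *Assume LWE. Let $t$, $1/\xi$ and $M$ be polynomially bounded in $n$, with $M\ge Ctn^4/\xi^2$ for a constant $C=C(r)$, and let $\mu=10n^4a\le1/2$. For each $A$ there are rules $G_s=c_{s,A}+g_s$ such that:*

- *$0\le g_s\le2\mu$, $g_s$ vanishes where $c_{s,A}=1$, and $\mathbb E_xG_s(x)=\mu$;*
- *for large $n$, every randomized circuit of a fixed polynomial size that receives $t$ labeled points has acceptance probabilities satisfying $\mathbb E_s|\mathrm{acc}(G_s)-\mathrm{acc}(\mu)|\le\xi$.*

The second lemma says that, on a few random points, noise is close to a bounded signed combination of concepts.

**Lemma 2.** *Fix $k$ and $J$, let $r=k!$, and let $W$ be large enough. There are real weights $\beta_A$ with $\sum_A\beta_A=1$ and $\sum_A|\beta_A|\le C_0(k,J)$ such that for every $j\le k$,*
$$\mathbb E_{x_1,\dots,x_j}\Big|\sum_A\beta_A\,\mathbb E_s\prod_{i\le j}c_{s,A}(x_i)-a^j\Big|=O\big(n^k(n/W)^J+M^k(3/4)^{n/2}\big).$$

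Both lemmas are proved in the appendix. We use the weights to build two priors with matching moments, as in Lepski et al. (1999). Let $\nu$ be the distribution proportional to $|\beta_A|$, and let $\delta=1/(2C_0)$. Then
$$\nu=\delta\beta+(1-\delta)\nu'\tag{3}$$
for a probability distribution $\nu'$. We will show that the learner cannot notice when $\beta$ is replaced by noise in this identity.

### 3.4 Proof of the Lower Bound

We use many blocks, arranged in levels of decreasing positive rate. The last level is so rarely positive that it might as well be noise. Noise at one level lets us turn a constant fraction of the preceding level into noise. At the end, the first level cannot be learned.

If $\epsilon>d^{-\gamma/2}$, Theorem 1 follows from Proposition 1. So let $\epsilon\le d^{-\gamma/2}$, and suppose that a successful learner has $m\le d^{1-\gamma}\epsilon^{-1/\Delta}$. We enforce its limits on time, labels and reuse on all inputs. Set
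$$k=\lceil10/\gamma\rceil,\quad r=k!,\quad n=\lfloor d^{\gamma/(100r)}\rfloor,\quad K=\lceil d^{1-\gamma/4}\rceil,\quad N=m\lceil n/\alpha\rceil .$$
Implied constants may depend on $\gamma,\kappa,\Delta$.

**The pool.** Call an index fresh if it is in no bag sent to the teacher so far. If a bag has more than $n/\alpha$ fresh indices, answer 1 without sending it. Fresh examples are independent of the earlier answers, so this changes the run with probability at most $me^{-n}$.

At most $N$ examples now reach the teacher. Numbering them in order of first use, we may assume that the pool has size $N$. The other examples can be generated internally, since $D$ will be known.

**The distribution.** There are $L=\lceil\log_2N\rceil+1$ levels of $K$ blocks each, and every block has mass $1/(2KL)$. Blocks of level $\ell$ have
$$W_\ell=2^{\ell-1}\lceil r/(8L\epsilon)\rceil,\qquad a_\ell=r/W_\ell .$$
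Thus $4L\epsilon\le a_1\le8L\epsilon$ and $W_\ell\ge d^{\gamma/3}$.

Put $\xi=d^{-3}(2N)^{-k}$ and $t=N+\lceil d/\epsilon\rceil$. Choose a polynomially bounded multiple $M$ of $2n^2W_L$ that is large enough for Lemma 1. Choose the constant $J$ so that the error in Lemma 2 is $O(\xi)$.

Embed each block by its monomials, in its own coordinates. This takes at most $KL(n+2)^{6r}<d$ coordinates of $O(\log d)$ bits. Each block independently receives a uniform key and a set $A$ drawn from the distribution $\nu$ of its level.

The blocks carry a fixed positive mass of at most $8\epsilon$. Divide the remaining mass $1/2$ between a positive point $e_d$ and a negative point $-e_d$, so that the positive rate is $\alpha$. The target is a halfspace, and $D$ does not depend on it.

**The test.** For a first-level block $b$, let $\mathrm{test}_b$ run the learner and compare $h$ with the target on $\lceil d/\epsilon\rceil$ new points of $b$. It accepts if they disagree on at most a $0.6a_1$ fraction. The *full test* runs the learner once and accepts if some $\mathrm{test}_b$ does.

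If $h$ has error at most $\epsilon$, then its error within some first-level block is at most $2L\epsilon\le a_1/2$. Hence the full test accepts with probability at least $2/3-o(1)$. We will show that this probability is $o(1)$.

**Changing one block.** Fix a block of level $\ell<L$, and write $a=a_\ell$ and $\mu=10n^4a=o(1)$. Fix the rules of all other blocks, each being a concept or noise. Suppose that $K'\ge\delta K/2$ blocks of level $\ell+1$ are noise of rate $a/2$. Call their union the *reservoir*.

Let $F(\lambda)$ be the acceptance probability of a test when the chosen block has rule $\lambda$ and the reservoir has rate
$$a/2-(\mathbb E\lambda-a)/K' .$$
This adjustment keeps the total positive rate fixed, and it vanishes when $\mathbb E\lambda=a$. Since $F$ is a polynomial in the values of $\lambda$, it is also defined for complex $\lambda$.

**Lemma 3.** *Let $c$ be a concept $c_{s,A}$ or the zero function. Let $w$ be a complex function that vanishes where $c=1$, with $|w|\le d^{\gamma/4}a$. Then $|F(c+w)|\le3$ for every test that sees the pool labels only through the bag answers.*

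*Proof.* Let $\mathcal V$ consist of the reservoir and the part of the block where $c=0$. The mean rate on $\mathcal V$ is
$$\eta=\frac{K'a/2+a-\mathbb Ec}{K'+1-\mathbb Ec}\in[a/4,a],$$
which does not depend on $w$. Write the rate at $x\in\mathcal V$ as $\eta+\eta(1-\eta)\psi(x)$. Then $\psi$ has mean zero on $\mathcal V$. It is $O(d^{\gamma/4})$ on the block and $O(d^{\gamma/4}/K')$ on the reservoir. Therefore
$$\sigma^2:=\mathbb E_{\mathcal V}|\psi|^2=O(d^{3\gamma/4-1}).$$

Condition on the learner's coins, on the set $U$ of indices that fall in $\mathcal V$, and on the examples and labels outside $U$. Consider a reference experiment in which the labels $Y_i$, $i\in U$, are independent Bernoulli($\eta$) variables, independent of the examples. The conditional value of $F(c+w)$ is the reference expectation of the test's output times
$$\Pi=\prod_{i\in U}\big(1+\psi(x_i)(Y_i-\eta)\big).$$
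The test depends only on the examples and on $T$. By Cauchy–Schwarz, the squared modulus of this value is at most
$$\mathbb E\big|\mathbb E[\Pi\mid x,T]\big|^2=\mathbb E\prod_{i\in U}\big(1+\sigma^2(Y_i-\eta)(Y'_i-\eta)\big)\le e^{\sigma^2\eta^2N}\,\mathbb E(1+\sigma^2)^{|Y\cap Y'|}.$$
We have $\eta\le8L\epsilon$, $N\le mn/\epsilon$ and $m\epsilon\le m\epsilon^{1/\Delta}\le d^{1-\gamma}$. So Theorem 2 applies with $Z=\tilde O(nd^{1-\gamma})$, and $\sigma^2Z=o(1)$. The last display is thus at most $2e<9$. □

Let $F_j(\lambda;w)$ be the coefficient of $\zeta^j$ in $F(\lambda+\zeta w)$. Let $\dot w$ equal $w$ on the block, $-\mathbb Ew/K'$ on the reservoir, and 0 elsewhere. Expanding the product of label probabilities gives
$$F_j(\lambda;w)=\sum_{|S|=j}\ \sum_{y\in\{0,1\}^S}(-1)^{j-|y|}\,\mathbb E_{x_S\sim D^S}\Big[\Phi_\lambda(S,y,x_S)\prod_{i\in S}\dot w(x_i)\Big].\tag{4}$$
Here $\Phi_\lambda(S,y,x_S)$ is the acceptance probability under $\lambda$ when the examples indexed by $S$ are set to $x_S$ and their labels to $y$.

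By Lemma 3, both $F(G_s-\zeta g_s)$ and $F(\mu+\zeta(a-\mu))$ are bounded by 3 on the disc $|\zeta|\le d^{\gamma/5}$. By Cauchy's estimate, their $j$-th coefficients are at most $3d^{-\gamma j/5}$ in modulus. Define
$$Q(\lambda)=\sum_{j\le k}F_j(\mu;\lambda-\mu).$$
Setting $\zeta=1$, we obtain
$$F(c_{s,A})=\sum_{j\le k}F_j(G_s;-g_s)+O(d^{-2}),\qquad F(a)=Q(a)+O(d^{-2}).\tag{5}$$

**Lemma 4.** *If the test is a polynomial-size circuit that does not depend on the chosen block's $s$ or $A$, then*
$$\sum_A\beta_A\,\mathbb E_sF(c_{s,A})=F(a)+O(d^{-2}).$$

*Proof.* Fix $A$. The rules $G_s$ and $\mu$ give the reservoir the same rate, and this rate lies in $[0,1]$ because $K'\gg n^4$. For fixed $(S,y,x_S)$, a circuit can therefore run the experiment defining $\Phi$ from $N$ labeled points of the block, without the key. By Lemma 1, $\mathbb E_s|\Phi_{G_s}-\Phi_\mu|\le\xi$. Since $|\dot g_s|\le1$, Eq. (4) gives
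$$\mathbb E_s|F_j(G_s;-g_s)-F_j(\mu;-g_s)|\le(2N)^j\xi .$$

Next, $c_{s,A}-\mu=-g_s+f_s$, where $f_s=G_s-\mu$ has mean zero. In Eq. (4) for $F_j(\mu;-g_s)$, replace $-g_s$ by $c_{s,A}-\mu$ one factor at a time. The other factors are bounded by 1. With their points fixed, each replacement changes a term by at most $|\mathbb E_x f_s(x)\Phi_\mu(\dots,x,\dots)|$.

This quantity is the advantage of a circuit that receives one labeled point $x$, and accepts if its label is 1 and the experiment with $x$ inserted accepts. By Lemma 1 its mean over $s$ is at most $\xi$. With Eq. (5), we conclude that
$$\mathbb E_sF(c_{s,A})=\mathbb E_sQ(c_{s,A})+O(d^{-2}).$$

Finally, Eq. (4) shows that
$$Q(\lambda)=\sum_{j\le k}\mathbb E\Big[\Gamma_j(x_1,\dots,x_j)\prod_{i\le j}\lambda(x_i)\Big],$$
where the $x_i$ are independent points of the block, and the functions $\Gamma_j=O(N^k)$ do not depend on $s$ or $A$. Lemma 2 gives $\sum_A\beta_A\mathbb E_sQ(c_{s,A})=Q(a)+O(d^{-3})$. The second part of Eq. (5) completes the proof. □

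*Proof of Theorem 1.* First replace every block of level $L$ by noise of rate $a_L$. This changes the acceptance probability of the full test by at most $2Na_L\le2a_1=o(1)$.

Now go through the levels $\ell=L-1,\dots,2$, one block at a time. Change the block's law so that it is noise of rate $a_\ell$ with probability $\delta$, and a concept with $A\sim\nu'$ otherwise. Condition on all other blocks. Except with probability $e^{-\Omega(K)}$, level $\ell+1$ contains a reservoir of the required size. The full test uses only first-level concepts. By Eq. (3) and Lemma 4, the step therefore changes its acceptance probability by $O(d^{-2})$. There are fewer than $d$ steps, so the full test still accepts with probability at least $2/3-o(1)$.

In the resulting experiment, fix a first-level block $b$ and its set $A$. Condition on the other blocks, with a reservoir at level 2. Let $F$ and $\Phi$ refer to $\mathrm{test}_b$. This test uses the key of $b$, but Eqs. (4) and (5) hold for each fixed key. We claim that for every $(S,y,x_S)$,
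$$\mathbb E_s\Phi_{G_s}(S,y,x_S)\le\xi+e^{-\Omega(d)}.\tag{6}$$

Consider the following circuit, which does not use the key. It produces $h$ from $N$ labeled points of $b$, as in the experiment defining $\Phi$, and then takes $\lceil d/\epsilon\rceil$ further labeled points. It accepts if $h=1$ on at most a $2a$ fraction of them, and $h$ and the label both equal 1 on at least a $0.2a$ fraction.

We apply Chernoff bounds, each with failure probability $e^{-\Omega(d)}$. If $\mathrm{test}_b$ accepts, then $h$ has error at most $0.7a$ on the block. Hence $\mathbb Eh\le1.7a$ and $\mathbb E[hG_s]\ge0.3a$, and the circuit accepts under $G_s$. Under noise of rate $\mu=o(1)$, the new labels are independent of the values of $h$, and the circuit rejects. Lemma 1 now gives Eq. (6).

By Eqs. (4)–(6), $\mathrm{test}_b$ accepts with probability $O(d^{-2})$. A union bound over the $K$ first-level blocks shows that the full test accepts with probability $o(1)$. This is a contradiction. □

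## 4 Finding a Separating Hyperplane From Overlapping Bags

We now turn to efficient learners. The first is classical multi-stage group testing. The second, shown in Table 1, uses its current hypothesis to account for most positive bags, so that it only has to locate that hypothesis's mistakes. Its bags are random partitions, similar to the designs of Gandikota et al. (2019), and can all be labeled in advance.

**Table 1: Learning from $\Delta$ random partitions**

Let $\Lambda=4\lceil Cd\ln(d/\epsilon)\rceil$ for a large constant $C$, and let $\rho=1/(20\log_2(1/\epsilon))$. Start with $h\equiv0$. For $\epsilon'=\alpha/2,\alpha/4,\dots$, ending with the first value that is at most $\epsilon$:

1. Take $N=\lceil\Lambda/\epsilon'\rceil$ new examples, and set $B=\lceil100\Delta\alpha N+5\Lambda(N/\rho)^{1/\Delta}\rceil$.
2. In each of $\Delta$ independent partitions, send every example to one of $B$ bags uniformly at random. Obtain the bag labels.
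3. Call an example *clean* if none of its bags contains another example with $h=1$. Give each clean example the AND of its $\Delta$ bag labels.
4. By linear programming, replace $h$ with a halfspace consistent with the clean examples.

**Theorem 3.** *There are successful learners with reuse $\Delta$ and running time $\mathrm{poly}(d,1/\epsilon)$ that use*
$$\text{(a)}\ \ \tilde O\Big(\frac{d\alpha}{\epsilon}\,\alpha^{-1/\Delta}\Big)\qquad\text{and}\qquad\text{(b)}\ \ \tilde O\Big(\frac{d\alpha}{\epsilon}+d\Big(\frac d\epsilon\Big)^{1/\Delta}\Big)$$
*labels. The learner in (b) is non-adaptive.*

*Proof.* (a) Let $b=\lceil\alpha^{-1/\Delta}\rceil$, and divide $N=\tilde O(d/\epsilon)$ examples into bags of size $b^{\Delta-1}$. Split each positive bag into $b$ equal bags, and repeat down to single examples. This recovers all labels. The expected number of bags is at most
$$N/b^{\Delta-1}+(\Delta-1)\alpha Nb\le\Delta\alpha Nb .$$
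Abort at ten times this bound, and otherwise output a consistent halfspace. Markov's inequality and the realizable VC bound show that this learner is successful.

(b) Table 1 uses the stated number of labels. We show that a stage that starts with error at most $2\epsilon'$ ends with error at most $\epsilon'$, except with probability $3\rho$. There are at most $\log_2(1/\epsilon)$ stages, so this suffices.

With probability $1-\rho$, the examples have three properties:

- at most $4\alpha N$ of them have $h=1$;
- at most $5\Lambda$ are false negatives of $h$;
- every halfspace with error above $\epsilon'$ errs on at least $\Lambda/2$ of them.

The first two follow from Chernoff bounds. The third fails with probability at most $8(2N+1)^de^{-\epsilon'N/16}$, by the relative VC bound (Blumer et al., 1989). Fix such examples.

A clean positive example is labeled correctly. A clean negative example is mislabeled only if each of its bags contains a false negative of $h$. So all assigned labels are correct except with probability $N(5\Lambda/B)^\Delta\le\rho$.

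Now fix a set $E$ of $\Lambda/2$ examples. Place the examples outside $E$ with $h=1$ first, and then place the members of $E$ one at a time. Each of these last $\Delta\Lambda/2$ placements hits an occupied bag with conditional probability at most $5\alpha N/B\le1/(20\Delta)$. Each collision ends the isolation of at most two members of $E$. If no member is clean, there were thus at least $\Lambda/4$ collisions. This has probability at most
$$\binom{\Delta\Lambda/2}{\Lambda/4}(20\Delta)^{-\Lambda/4}\le2^{-\Lambda/4}.$$
By Sauer's lemma there are at most $(N+1)^d$ error patterns, and $(N+1)^d2^{-\Lambda/4}\le\rho$. So, except with probability $\rho$, every halfspace with error above $\epsilon'$ errs on a clean example and is excluded in step 4. □

Combining Proposition 1 with Theorems 1 and 3 gives the following.

**Corollary 1.** *Assume LWE, let $1/\epsilon$ be polynomially bounded in $d$, and fix $\Delta$. The label complexity of polynomial-time learning with reuse $\Delta$ is*
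$$d^{1\pm o(1)}\big(\alpha/\epsilon+\epsilon^{-1/\Delta}\big)$$
*if $\alpha/\epsilon=d^{o(1)}$, or $(\alpha/\epsilon)^\Delta\ge d/\epsilon$, or $\Delta=1$. In all other cases it is at least this quantity, and exceeds it by a factor of at most $d^{1/\Delta}$.*

## 5 Summary

Reusing examples has almost no statistical value in learning from bags, but it governs what an efficient learner can achieve. With disjoint bags, an efficient learner saves essentially no labels in the worst case. At a fixed relative error, each additional use improves the exponent, and no efficient method is substantially better than group testing. At small enough error, two uses recover the full statistical saving.

Two questions remain open. For $\Delta\ge2$ and intermediate accuracy, our bounds differ by a factor of up to $d^{1/\Delta}$. Also, our lower bounds concern bags formed without inspecting the examples, as in the original proposal and in group testing. They do not cover learners that group examples by their features.

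## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

P. Auer, P. M. Long, and A. Srinivasan. Approximating hyper-rectangles: learning and pseudorandom sets. *JCSS*, 1998.

A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.

G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 1998.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

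S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Computing*, 2000.

I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438, 2023.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

Y. Dodis and Y. Yu. Overcoming weak expectations. *TCC*, 2013.

R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 1943.

V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou. Nearly optimal sparse group testing. *IEEE Trans. Information Theory*, 2019.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

C. H. Li. A sequential method for screening experimental variables. *JASA*, 1962.

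D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

S. Sabato, N. Srebro, and N. Tishby. Reducing label complexity by learning from bags. *AISTATS*, 2010.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

## A Proofs omitted from the text

*Proof of Proposition 1.* For the lower bound, answer each bag by revealing its unrevealed labels one at a time, until it is known to contain a positive or is exhausted. At most $m$ positives are revealed. The indices are chosen without seeing the examples, so by Wald's identity the expected number of revealed labels is at most $m/\alpha$.

Put mass $4\epsilon/(d-1)$ on each point $\pm e_j$ with $j<d$, mass $\alpha-4\epsilon$ on $e_d$, and the rest on $-e_d$. Let $w_d=1$, and let the other weights be random signs. The expected number of pairs $\pm e_j$, $j<d$, with a revealed label is at most $8\epsilon m/\alpha$.

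If $m\le(d-1)\alpha/(160\epsilon)$, then with probability at least $0.9$ half or more of the pairs have no revealed label. Their signs remain uniform, so the error on them is symmetrically distributed about a value of at least $2\epsilon$. The learner fails with probability at least $0.45$.

For the upper bound, use bags of size $r=\lfloor1/\alpha\rfloor$. Let $h$ have false positive mass $p$ and false negative mass $p'$, with $p+p'>\epsilon$. Its error on bags is
$$\big[(1-\alpha)^r-(1-\alpha-p)^r\big]+\big[(1-\alpha-p+p')^r-(1-\alpha-p)^r\big].$$
If $p\ge\epsilon/2$, the first bracket is at least $r(\epsilon/2)(1-\alpha-\epsilon/2)^{r-1}=\Omega(\epsilon/\alpha)$. Otherwise the second bracket is at least this large. The class of bag hypotheses has VC-dimension $O(d\log r)$ (Sabato et al., 2010, Theorem 3). The realizable VC bound completes the proof. □

*Proof of Lemma 1.* Let $P=M/n^2$. To label $x$, draw an integer $p$ uniformly from $(P,2P]$, and give label 1 if $z_s(x)\in\tilde A+p\mathbb Z$. Positives of $c_{s,A}$ always receive label 1.

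If $z_s(x)\notin\tilde A$, a modulus that gives label 1 is determined by an element $y\in\tilde A$ and the integer $|z_s(x)-y|/p\in[1,3n^2)$. Since $|\tilde A|=3aM$, label 1 has probability at most $9n^4a$. The overall mean is thus at most $\mu$, and by symmetry it does not depend on $s$. Flip zeros to ones with a fixed probability, at most $\mu$, that makes the mean exactly $\mu$. This defines $G_s$ with the first property.

We simulate this rule by modulus switching and rounding (see Brakerski et al., 2013; Banerjee et al., 2012). Take $q\ge2P$, draw $p$, and take a sample $(\mathbf a,b)$ with entries in $\{0,\dots,q-1\}$. Map each entry $y$ to $\lfloor(py+\theta)/q\rfloor$, with a new uniform $\theta\in\{0,\dots,p-1\}$. This maps the uniform law on $\mathbb Z_q$ to the uniform law on $\mathbb Z_p$, and differs from $py/q$ by less than 1. For an LWE sample, the result $(\mathbf a',b')$ therefore satisfies
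$$b'\equiv\langle s,\mathbf a'\rangle+e'\pmod p,\qquad|e'|\le2n^2 .$$

Choose $v\equiv\mathbf a'\pmod p$ uniformly in the cube with lowest corner $(-R,\dots,-R)$ and $p\lceil(2R+1)/p\rceil$ integers per side. Unless $v\in[-R,R]^n$, repeat with a new sample and the same $p$. Each attempt succeeds with probability at least $(1+p/(2R))^{-n}\ge1/e$, so $n$ attempts suffice except with negligible probability. Draw $u$, give label 1 if $b'+u\in\tilde A+p\mathbb Z$, and apply the flips.

The point $x=(v,u)$ is uniform and independent of $p$. Its label differs from the intended one only if $z_s(x)$ is within $2n^2$, modulo $p$, of one of the $6r$ endpoints of $\tilde A$. Each residue of $u$ has probability at most $2/p$, so this event has probability $O(n^4/M)$.

If instead $b$ is uniform, the simulation produces noise of some rate $\mu'$. Applying the assumption to a single label shows that $|\mu'-\mu|=O(n^4/M)$. Hence $2t$ points labeled by $G_s$ cannot be distinguished from $2t$ points labeled by $\mu$ with advantage above $O(tn^4/M)$.

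To obtain the absolute value, we square the advantage, as in Dodis and Yu (2013). Run the circuit on a batch of $t$ given points, and subtract its output on a self-generated batch labeled by $\mu$. Do this twice independently and multiply the results. The product has mean $\mathbb E_s(\mathrm{acc}(G_s)-\mathrm{acc}(\mu))^2$ under $G_s$, and mean zero under $\mu$. So this mean square is $O(tn^4/M)\le\xi^2$. □

*Proof of Lemma 2.* We first allow repeated cells. For $\mathbf t\in\mathbb Z_W^r$, let $\lambda_{\mathbf t}$ be the sum of the indicators of the cells $t_1,\dots,t_r$, viewed as a function on $\mathbb Z_M$. For $i\le k$, let $\mathbf t$ consist of $i$ independent uniform cells, each repeated $r/i$ times. For fixed $z_1,\dots,z_j$ with $1\le j\le k$,
$$\mathbb E_{\mathbf t}\,\lambda_{\mathbf t}(z_1)\cdots\lambda_{\mathbf t}(z_j)=(r/i)^j\sum_\pi i(i-1)\cdots(i-|\pi|+1)\,p_\pi .$$
Here $\pi$ ranges over partitions of $\{1,\dots,j\}$. The factor $p_\pi$ is the product, over the parts, of the probability that a uniform cell contains all points of that part.

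The right side is a polynomial in $1/i$ of degree less than $k$, with constant term $(r/W)^j=a^j$. Apply Lagrange extrapolation from $1/i=1,\frac12,\dots,\frac1k$ to 0. This gives a signed measure on tuples $\mathbf t$, of total mass 1 and bounded total variation, under which every such product integrates to exactly $a^j$.

We now remove the repetitions. Let $\mathbf t(h)=(t_l+lh)_{l\le r}$. For $W>r(J+r^2)$, each pair of entries coincides for at most one $h\in\{1,\dots,J+r^2\}$. Choose $J$ values of $h$ in this range for which all entries are distinct. Let $\theta_h$ be the Lagrange weights for extrapolating from these values to $h=0$. They are bounded and sum to 1.

Define $\beta$ by replacing each $\mathbf t$ with the sets $\mathbf t(h)$, weighted by $\theta_h$. It remains to bound the error of this extrapolation for the function
$$h\mapsto\mathbb E_s\prod_{i\le j}\lambda_{\mathbf t(h)}(z_s(x_i)).$$

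Write $\mathrm e(y)=e^{2\pi\sqrt{-1}\,y}$. The Fourier expansion on $\mathbb Z_M$ is
$$\lambda_{\mathbf t(h)}(z)=\sum_{\omega\in\mathbb Z_M}\chi_\omega\sum_{l\le r}\mathrm e\big(-\omega(t_l+lh)/W\big)\,\mathrm e(\omega z/M),\qquad|\chi_\omega|\le1/W .$$
Call $\omega$ *low* if it is within $n$ of $0$ or of $M/2$ in $\mathbb Z_M$. Expand the product into terms indexed by $(\omega_1,\dots,\omega_j)$.

Suppose that all the frequencies of a term are low. Since $W$ divides $M/2$, the term is a combination of functions $\mathrm e(\vartheta h)$ with $|\vartheta|\le krn/W$, of total absolute weight at most 1. By Taylor's theorem, its extrapolation error is $O((n/W)^J)$. There are $O(n^k)$ such terms.

Suppose instead that some $\omega_i$ is not low. For every $h$, the term has modulus at most
$$\Big|\mathbb E_s\prod_{i\le j}\mathrm e(\omega_iz_s(x_i)/M)\Big|=\prod_{l\le n}\Big|\cos\Big(2\pi\sum_{i\le j}\omega_iv_{i,l}/M\Big)\Big| .$$
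For the frequency that is not low, $2\omega_i/M$ is at distance more than $2/R$ from the integers. Summing a geometric series gives $|\mathbb E\,\mathrm e(2\omega_iv_{i,l}/M)|\le1/8$. So each cosine has mean square at most $3/4$, and the cosines are independent. The expected modulus of the term is therefore at most $(3/4)^{n/2}$. There are at most $M^k$ such terms, which completes the proof. □
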